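# Accurate Diagnosis Is Efficient: Short AND Probes with Output Noise on Arbitrary Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much accuracy must be given up to make *most probable explanation* (MPE) diagnosis tractable. We consider independent faults and probes that report, with independent errors, whether all nodes on their path work. We assume that probes have bounded length, that each is fault-free with probability bounded away from zero, and that the sum of each probe's two error rates is bounded away from one. The topology, the number of probes through a node, and the fault priors are otherwise arbitrary.

For evidence drawn from the model, we give a deterministic algorithm, polynomial in the network size and $1/\delta$, whose probability of misdiagnosis exceeds that of exact MPE by at most $\delta$. With probability at least $1-\delta$ it also lists every explanation of posterior probability at least $\delta$. Inference to fixed accuracy is therefore exponential only in the entropy that remains after probing, whatever the induced width. For noisy-AND networks with fixed link and leak probabilities, the same error bound holds if every working node lies on a large enough constant number of fault-free probes. The algorithm decides each node by solving a game of logarithmic depth between rival explanations. The degree of the polynomial is very large.

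## Introduction

Diagnosis infers the hidden state of a system from imperfect tests. It can fail because the tests do not determine the state, or because they determine it in a way that no fast computation can uncover. In a distributed computer system, where the tests are *probes* sent along network paths, the first failure calls for more probes and the second for better algorithms. We would like to know whether the second failure can occur at all.

Rish, Brodie, and Ma (2002) modeled probing by a two-layer Bayesian network and took the MPE as the diagnosis. The MPE minimizes the probability of misdiagnosis, but computing it by variable elimination is exponential in the induced width. They observed that cheap mini-bucket approximations (Dechter & Rish 2003) are almost always exact once the best explanation is probable enough. This suggests that more accurate models are also easier to solve. Their analysis covers the greedy algorithm, with a direct test on every node and noise that vanishes as the network grows.

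Later work on group testing gave efficient decoders at constant noise, for probe sets that are random or built for the decoder. A network operator seldom has this freedom, since paths overlap and a few routers may carry most of the probes.

We prove that accuracy implies tractability on every topology. Throughout, probes have bounded length, are fault-free with probability bounded away from zero, and have success probabilities whose distinct values are separated by a constant. Evidence is drawn from the model. Our main case is *output noise*, in which the logical AND of the node states passes through a binary channel.

In this paper, we (1) derive a necessary condition for accurate diagnosis under output noise; (2) give an algorithm, *debate-mpe*, that under output noise achieves

$$Err\le Err_{MPE}+\delta$$

in time polynomial in the network size and $1/\delta$; (3) show that, under output noise, it lists with high probability all explanations of posterior probability at least $\delta$, and can be used to estimate $Err_{MPE}$; and (4) extend the error bound to link noise, under a coverage condition. Neither the noise nor the fault priors need to be small.

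The next section defines the model, and the one after it proves the necessary condition. We then describe the algorithm and analyze the effect of noise on it, which leads to the main result, Theorem 6. The last section discusses limitations and related work.

## Background and problem formulation

The node states $X_1,\dots,X_n$ are independent. Node $i$ is faulty ($X_i=0$) with probability $p_i$ and working ($X_i=1$) otherwise. Probe $j$ passes through a nonempty set $S_j$ of nodes, and it is *fault-free* if they all work. Several probes may have the same node set. Given $\mathbf X=\mathbf x$, the outcomes $T_1,\dots,T_m$ are independent, and probe $j$ succeeds ($T_j=1$) with probability

$$\mu_j(\mathbf x)=b_j+(a_j-b_j)\prod_{i\in S_j:\,x_i=0}q_{ij},\tag{1}$$

where $0\le b_j<a_j\le1$ and $0\le q_{ij}<1$.

If all $q_{ij}=0$, the network has *output noise*: a probe succeeds with probability $a_j$ if it is fault-free and $b_j$ otherwise. This is the standard model of noisy group testing, and it includes noise-free probes. The choice $b_j=0$, $a_j=1-l$ gives the noisy-AND model of Rish, Brodie, and Ma, with leak $l$ and link probabilities $q_{ij}$.

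**Assumptions.** We fix an integer $r$ and rationals $\theta,\eta\in(0,1]$, and require the following of every probe.

- **(A1)** It has at most $r$ nodes.
- **(A2)** It is fault-free with probability at least $\theta$.
- **(A3)** Any two distinct values of $\mu_j$ differ by at least $\eta$.

If all $p_i\le1/2$, then (A2) holds with $\theta=2^{-r}$. For output noise, (A3) says only that $a_j-b_j\ge\eta$. In general it holds whenever the noise parameters come from a fixed finite set. All constants below depend only on $r,\theta,\eta$. The parameters are rational, and $N$ is the bit length of the input.

Let $\mathbf x^*(\mathbf t)$ be the lexicographically largest maximizer of $P(\mathbf x,\mathbf t)$. The error of a diagnosis rule $g$ is $P(g(\mathbf T)\ne\mathbf X)$. The rule $\mathbf x^*$ attains the minimum error, $Err_{MPE}$.

We use two standard inequalities. *Hoeffding's inequality* states that, for independent $Z_j\in[0,1]$, reals $d_j$, and $\lambda>0$,

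$$P\Big(\sum_j d_j(Z_j-EZ_j)\ge\lambda\Big)\le\exp\Big(-2\lambda^2\Big/\sum_j d_j^2\Big).$$

*Chernoff's bound* states that if each of $k$ trials succeeds with probability at least $\pi$ given the earlier trials, then fewer than $\pi k/2$ succeed with probability at most $e^{-\pi k/8}$.

## Accuracy of diagnosis

We first show that accurate diagnosis under output noise requires almost all working nodes to be well tested. Let $p_0,\nu\in(0,1)$ and the integer $K\ge1$ be constants, to be chosen in the next section.

A node is *rare* if $p_i<p_0$, and *common* otherwise. A probe is *clean* if $a_j\ge1-\nu$ and it succeeds with probability at most $\nu$ whenever it contains a fault. In a state $\mathbf x$, a node is *thin* if it is common and working, and it lies on fewer than $K$ fault-free probes, none of them clean.

**Lemma 1** [Thin nodes prevent accurate diagnosis.] *Let $\gamma=p_0\nu^K/(8rK)$. In a network with output noise, every rule $g$ and every $L>0$ satisfy*

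$$P\big(g(\mathbf T)=\mathbf X\text{ and }\mathbf X\text{ has more than }L\text{ thin nodes}\big)\le2e^{-\gamma L}.$$

**Proof.** We may generate the outcomes as follows. Erase each probe independently with probability $e_j=1-a_j+b_j$. An erased probe succeeds with probability $b_j/e_j$, independently of everything else. Any other probe reports the true AND. Let $\mathcal E$ be the set of erased probes. Call a common working node *hidden* if all its fault-free probes are erased, and put $h=L\nu^K/(2rK)$.

Condition on a state with more than $L$ thin nodes. Each thin node shares a fault-free probe with fewer than $rK$ other nodes. We can therefore greedily select at least $L/(rK)$ thin nodes, no two of which share one. A probe that is not clean has $e_j>\nu$, so the selected nodes are hidden independently, each with probability at least $\nu^K$. By Chernoff's bound, fewer than $h$ nodes are hidden with probability at most $e^{-h/4}$.

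Now condition instead on $(\mathbf T,\mathcal E)$. This fixes the state $\mathbf x=g(\mathbf T)$ and its set $H$ of hidden nodes. Making any subset of $H$ faulty changes the AND of no unerased probe, so it leaves the likelihood of $(\mathbf T,\mathcal E)$ unchanged. Comparing $\mathbf x$ with all these states gives

$$P(\mathbf X=\mathbf x\mid\mathbf T,\mathcal E)\le\prod_{u\in H}(1-p_u)\le e^{-p_0|H|}.$$

Thus the probability that $g$ is correct and at least $h$ nodes are hidden is at most $e^{-p_0h}$. Finally, $e^{-h/4}+e^{-p_0h}\le2e^{-\gamma L}$. ∎

## Diagnosis complexity and the debate algorithm

We start with noise-free probes, to show why the evidence must be drawn from the model.

**Proposition 2** *Unless NP = RP, no randomized polynomial-time algorithm finds a state of posterior probability at least $4/5$ for every network and evidence that admit one. This holds even without noise, with $r=2$ and all $p_i\le1/2$.*

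**Proof.** Given a graph, put a probe on each edge and let all probes fail. The possible fault sets are the vertex covers. Draw independent uniform weights $w_i\in\{2n^2+1,\dots,2n^2+2n\}$, and set $p_i/(1-p_i)=2^{-(n+2)w_i}$. Every lightest cover has minimum size.

The isolation lemma (Mulmuley, Vazirani, & Vazirani 1987) says that a nonempty family of subsets of $n$ elements, with independent uniform weights in $\{1,\dots,2n\}$, has a unique lightest member with probability at least $1/2$. Apply it to the minimum covers. A unique lightest cover has posterior probability at least $1/(1+2^n2^{-(n+2)})=4/5$. The algorithm would therefore find a minimum vertex cover with constant probability. ∎

We now describe the algorithm for the general model (1). For each node, two players argue for opposite values, and must explain one probe at a time wherever their accounts differ. If the dispute stays small, we compare the likelihoods exactly. If it runs long with few disagreements, the probes examined along the way identify the false account. If there are many disagreements, we test the disputed nodes together.

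**Constants.** Let $G=\lceil8r/(\theta\eta)^2\rceil$. Choose a rational $\varepsilon\in(0,1)$ with

$$\varepsilon\ln(er/\varepsilon)\le\theta\eta^2/16.\tag{2}$$

In particular $\varepsilon\le\theta/4$. Then choose rationals $p_0,\nu\in(0,1)$ and an integer $K$ with

$$p_0^{\varepsilon/8}\le e^{-3r},\qquad K\ge24r^2G^r/\varepsilon,\qquad4^{3rG^r}\nu^{\varepsilon/(16r)}\le e^{-3r}.$$

The algorithm has an integer depth parameter $Q\ge1$, on which none of these constants depend. Put $L=\varepsilon Q/8$ and $M_k=3rQG^k$ for $0\le k\le r$. Then

$$p_0^L\le e^{-M_0},\qquad KL/r\ge M_r,\qquad4^{M_r}\nu^{L/(2r)}\le e^{-M_0}.\tag{3}$$

**The collective test.** The procedure *cover*$(W)$ is meant to reject a nonempty node set $W$ if it is entirely faulty, and to accept it if it is entirely working and well tested. It is recursive. A call has a level $k\in\{1,\dots,r\}$ and a partial assignment $\tau$. The first call has level 1 and assigns 1 to the nodes of $W$.

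Within a call, a probe is *live* if it meets $W$ and $\tau$ assigns 0 to none of its nodes. Its *petal* is the set of its unassigned nodes, which may be empty. Scan the live probes in order, and keep each one whose petal is disjoint from the petals already kept. There are three cases.

**(a)** At least $M_k$ probes are kept. Let $J$ consist of the first $M_k$. For $j\in J$ put

$$g_j=\prod_{i\text{ in the petal of }j}(1-p_i+p_iq_{ij}),\qquad\bar\mu_j=b_j+(a_j-b_j)g_j.$$

The call accepts if $\sum_{j\in J}(t_j-\bar\mu_j)\ge-\theta\eta M_k/2$.

**(b)** Fewer are kept and $k<r$. Make one call of level $k+1$ for every extension of $\tau$ to the union of the kept petals.

**(c)** Fewer are kept and $k=r$. The call accepts if at least $L/(2r)$ clean live probes succeeded.

The procedure accepts if some call accepts. The tree of calls does not depend on the evidence. The number of calls at level $k$ is at most

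$$2^{r(M_1+\dots+M_{k-1})}\le2^{2rM_{k-1}}\le2^{\theta^2\eta^2M_k/4}.\tag{4}$$

**The debate about node $i$.** There are two players, 0 and 1. A position consists of a set $U$ of examined nodes and the players' claims $\mathbf y^0,\mathbf y^1\in\{0,1\}^U$. Initially $U=\{i\}$ and $y^c_i=c$. Let $D\subseteq U$ be the set where the claims differ. Player $c$ *defends* $u\in D$ if $y_u^c=1$.

Probe $j$ is *open* if $S_j\not\subseteq U$ and

$$\prod_{u\in S_j\cap U:\,y^0_u=0}q_{uj}\ \ne\prod_{u\in S_j\cap U:\,y^1_u=0}q_{uj}.\tag{5}$$

For output noise, (5) says that exactly one player has placed a fault on the probe.

In each round, the lowest-numbered open probe is selected and its remaining nodes join $U$. Player 0 and then player 1 state values for these nodes. The play stops when no probe is open or when $Q$ rounds have been played. It is *closed* if no probe is open at the end.

Each round adds at most $r-1$ nodes. Hence $|U|\le rQ$, and there are at most $4^{rQ}$ plays. The set of plays does not depend on the evidence. The winner is determined by the first rule that applies.

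1. If the play is closed, the player with the larger score
$$F^c=\prod_{u\in U}P(X_u=y_u^c)\prod_{j:\,S_j\subseteq U}P(t_j\mid\mathbf y^c)$$
wins. A tie goes to the defender of the lowest-numbered node of $D$.
2. If $|D|\le\varepsilon Q$, the player with the smaller value of $\sum_j(t_j-\mu_j(\mathbf y^c))^2$ wins, where $j$ ranges over the $Q$ selected probes. A tie goes to player 1.
3. If a player has declared at least $L$ rare nodes faulty, that player loses (player 0, if both have).
4. Otherwise $D$ has more than $8L$ nodes, of which fewer than $2L$ are rare. So some player defends more than $3L$ common nodes (take player 0, if both do). Let $W$ be the set of these nodes. That player wins exactly when *cover*$(W)$ accepts.

**Algorithm *debate-mpe*.** Solve each of the $n$ debates by backward induction, and let $\hat x_i$ be the player who has a winning strategy in the debate about $i$. The diagnosis is $\hat{\mathbf x}$.

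The algorithm also builds a list. Let $\mathcal D$ contain the sets $D$ of all closed plays of all debates, and let $\mathbf z\oplus D$ denote $\mathbf z$ with the nodes of $D$ flipped. Start with the list $\{\hat{\mathbf x}\}$. Up to $\lfloor1/\delta\rfloor$ times, add a most probable unlisted state of the form $\mathbf z\oplus D$, with $\mathbf z$ listed and $D\in\mathcal D$. This needs only comparisons of joint probabilities. By (4), the total running time is $2^{O(Q)}(N/\delta)^{O(1)}$.

Call a state $\mathbf x$ *defensible* for $\mathbf t$ if, for every $i$, player $x_i$ wins every non-closed play of the debate about $i$ in which that player answers according to $\mathbf x$. Call $\mathbf x$ *heavy* if $P(\mathbf x\mid\mathbf t)\ge\delta$.

**Lemma 3** [*debate-mpe* optimality.] *Let $P(\mathbf t)>0$. If $\mathbf x^*(\mathbf t)$ is defensible, then $\hat{\mathbf x}=\mathbf x^*(\mathbf t)$. If all heavy states are defensible, then the list contains them all.*

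**Proof.** Take a closed play and a state $\mathbf x$ extending $\mathbf y^c$. Then $\mathbf x\oplus D$ extends $\mathbf y^{1-c}$. For a probe not contained in $U$, the two sides of (5) are equal, so its success probability is the same under both states. Consequently

$$P(\mathbf x,\mathbf t)=F^cR,\qquad P(\mathbf x\oplus D,\mathbf t)=F^{1-c}R\tag{6}$$

for a common factor $R\ge0$.

Suppose player $c$ answers according to $\mathbf x^*$. Applying (6) to $\mathbf x^*$ gives $R>0$ and $F^c\ge F^{1-c}$. If the scores are equal, then $\mathbf x^*\oplus D$ is another maximizer, so $\mathbf x^*$ has a 1 at the lowest-numbered node of $D$. Thus this player wins every closed play. If $\mathbf x^*$ is defensible, the player wins every play, which proves the first claim.

For the second claim, assume that some state is heavy. Then $\mathbf x^*$ is heavy, so $\hat{\mathbf x}=\mathbf x^*$. Let $\mathbf x\ne\mathbf x^*$ be heavy. Pick a node where they differ, and let the players in its debate answer according to $\mathbf x$ and $\mathbf x^*$. Both states are defensible and only one player can win, so the play is closed.

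The score of $\mathbf x^*$ is at least that of $\mathbf x$. By (6), $\mathbf x\oplus D$ is at least as probable as $\mathbf x$. It is therefore heavy, and it is strictly closer to $\mathbf x^*$. By induction, every heavy state is connected to $\mathbf x^*$ through heavy states by flips from $\mathcal D$. While a heavy state is missing from the list, the next state added is therefore heavy. There are at most $1/\delta$ heavy states, so all are found. ∎

## The effect of noise on the verdicts

It remains to show that the true state is usually defensible. Lemmas 4 and 5 hold for every network (1) that satisfies (A1)–(A3).

Say that $W$ is *well covered* if all its nodes work and it meets either at least $M_r$ fault-free probes or at least $L/r$ clean fault-free probes. Say that *cover*$(W)$ *errs* if it accepts while $W$ is entirely faulty, or rejects while $W$ is well covered.

**Lemma 4** [Reliability of the collective test.] *For each fixed nonempty $W$, the procedure cover$(W)$ errs with probability at most $2e^{-M_0}$.*

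**Proof.** At level 1, petals have at most $r-1$ nodes. In case (b), every nonempty petal meets a kept petal, so it shrinks at the next level. At level $r$ all petals are therefore empty, and all live probes are kept. In particular, a call of type (c) has fewer than $M_r$ live probes.

*Condition on $W$ being entirely faulty.* Fix a call of type (a), and condition also on the states of all nodes outside the petals of $J$. The petals are disjoint and avoid $W$, so the outcomes $T_j$, $j\in J$, are independent. Their means are $b_j+(a_j-b_j)c_jg_j$, where $c_j$ is the product of the $q_{ij}$ over the faulty nodes of $S_j$ outside its petal.

The probe meets $W$, so $c_j<1$, and (A3) gives $(a_j-b_j)(1-c_j)\ge\eta$. By (A2), $g_j\ge\theta$. Each mean is thus at most $\bar\mu_j-\theta\eta$. By Hoeffding's inequality, the call accepts with probability at most $e^{-\theta^2\eta^2M_k/2}$. By (4), some call of type (a) accepts with probability at most

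$$\sum_{k=1}^re^{-\theta^2\eta^2M_k/4}\le re^{-2rM_0}\le e^{-M_0}.$$

In a call of type (c), the clean live probes succeed independently given $\mathbf X$, each with probability at most $\nu$. A union bound over subsets of these probes shows that the call accepts with probability at most $2^{M_r}\nu^{L/(2r)}$. There are at most $2^{M_r}$ such calls, so by (3) they contribute at most $e^{-M_0}$.

*Condition on $W$ being entirely working.* Follow the calls whose assignments agree with $\mathbf X$. They lead to a unique call of type (a) or (c). Reaching a given call is the event that $\mathbf X$ agrees with its $\tau$, and this event is independent of the nodes in its petals.

Given that we reach a call of type (a), its outcomes $T_j$ are thus independent with means $\bar\mu_j$. It fails to accept with probability at most $e^{-\theta^2\eta^2M_k/2}\le e^{-M_0}$.

If we reach a call of type (c), its live probes are exactly the fault-free probes that meet $W$, and there are fewer than $M_r$ of them. So $W$ is well covered only if at least $L/r$ of them are clean. Rejection then requires more than $L/(2r)$ of these clean probes to fail. This has probability at most $2^{M_r}\nu^{L/(2r)}\le e^{-M_0}$.

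The two conditioning events are disjoint, and the error probability given either is at most $2e^{-M_0}$. ∎

**Lemma 5** [The truth is defensible.]

$$P\big(\mathbf X\text{ has at most }L\text{ thin nodes and is not defensible for }\mathbf T\big)\le6n\,e^{-\theta\eta^2Q/16}.$$

**Proof.** Fix $i$, and consider the plays in which player $X_i$, the *truthful* player, answers according to $\mathbf X$. We bound the probability that this player loses any of them under rules 2, 3, or 4.

*Rule 2.* Condition on $X_i=c$. Number the nodes in the order in which they join $U$, breaking ties by index. For a set $\Lambda\subseteq\{1,\dots,rQ\}$ containing 1, consider the play in which the opponent contradicts the truth exactly at the positions in $\Lambda$. Every play decided by rule 2 arises from some $\Lambda$ with $|\Lambda|\le\varepsilon Q$. By (2), the number of these sets is at most

$$(er/\varepsilon)^{\varepsilon Q}\le e^{\theta\eta^2Q/16}.$$

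Fix such a $\Lambda$. The play is now a function of $\mathbf X$, and each selected probe is determined by the values examined earlier. Given those values, the new nodes of a round all work with probability at least $\theta$. By Chernoff's bound, the probability that the play lasts $Q$ rounds and this happens in fewer than $\theta Q/2$ of them is at most $e^{-\theta Q/8}$.

Suppose the play lasts $Q$ rounds and it happens in at least $\theta Q/2$. At most $\varepsilon Q\le\theta Q/4$ rounds contain a contradiction. So in at least $\theta Q/4$ rounds both players declare all new nodes working. In such a round the two products in (5) remain different, so by (A3) the difference $d_j=\mu_j(\mathbf y^c)-\mu_j(\mathbf y^{1-c})$ satisfies $|d_j|\ge\eta$. Summing over the selected probes gives

$$\Delta=\sum_jd_j^2\ge\theta\eta^2Q/4.$$

The selected probes are distinct. Given $\mathbf X$, their outcomes are independent with means $\mu_j(\mathbf y^c)$. The opponent's squared error minus that of the truthful player equals

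$$\Delta+2\sum_jd_j\big(T_j-\mu_j(\mathbf y^c)\big).$$

By Hoeffding's inequality, this is nonpositive with probability at most $e^{-\Delta/2}\le e^{-\theta\eta^2Q/8}$. Each $\Lambda$ thus contributes at most $2e^{-\theta\eta^2Q/8}$, and rule 2 contributes at most $2e^{-\theta\eta^2Q/16}$ in total.

*Rule 3.* Fix a play and a player who declares at least $L$ rare nodes faulty in it. By (3), these declarations are all true with probability at most $e^{-M_0}$. Since $4^{rQ}e^{-M_0}\le e^{-Q}$, the union over plays and players contributes at most $2e^{-Q}$.

*Rule 4.* Each play decided by this rule has a fixed set $W$. By Lemma 4, the probability that *cover* errs on any of these sets is at most $2e^{-Q}$. Suppose that it errs on none, and that $\mathbf X$ has at most $L$ thin nodes.

If the opponent defends $W$, then $W$ is entirely faulty, so the test rejects. If the truthful player defends $W$, then $W$ consists of more than $3L$ common working nodes, of which more than $2L$ are not thin. Hence at least $L$ of them lie on a clean fault-free probe, or at least $L$ lie on $K$ or more fault-free probes each. A probe has at most $r$ nodes, so $W$ meets at least $L/r$ clean fault-free probes or at least $KL/r\ge M_r$ fault-free probes. Thus $W$ is well covered and the test accepts. In both cases the truthful player wins.

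The three contributions sum to at most $6e^{-\theta\eta^2Q/16}$. A union bound over $i$ finishes the proof. ∎

Lemma 5 shows that, except with small probability, the true state is defensible unless it has many thin nodes. Under output noise, Lemma 1 shows that no rule is likely to recover such a state. For $\delta\in(0,1)$, we now set

$$Q=\Big\lceil\max\Big\{\frac{64}{\theta\eta^2},\frac{24}{\gamma\varepsilon}\Big\}\ln\frac{2n}{\delta}\Big\rceil.$$

The running time is then polynomial in $N$ and $1/\delta$, and

$$6n\,e^{-\theta\eta^2Q/16}\le\delta^2/2,\qquad2e^{-\gamma L}\le\delta^3/2.\tag{7}$$

**Theorem 6** *Fix $r,\theta,\eta$. On every network with output noise that satisfies (A1)–(A3), the deterministic algorithm debate-mpe runs in time polynomial in $N$ and $1/\delta$. If $(\mathbf X,\mathbf T)$ is drawn from the network, then:*

*(i) $P(\hat{\mathbf x}\ne\mathbf X)\le Err_{MPE}+\delta$;*

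*(ii) with probability at least $1-\delta$, the list contains every $\mathbf x$ with $P(\mathbf x\mid\mathbf T)\ge\delta$, and $\hat{\mathbf x}$ is the exact MPE whenever such an $\mathbf x$ exists.*

**Proof.** (i) If the MPE is correct and $\hat{\mathbf x}$ is not, then by Lemma 3 the state $\mathbf X=\mathbf x^*(\mathbf T)$ is not defensible. By Lemma 5 and (7), this happens with at most $L$ thin nodes with probability at most $\delta^2/2$. By Lemma 1, applied to $g=\mathbf x^*$, it happens with more than $L$ thin nodes with probability at most $\delta^3/2$.

(ii) Apply Lemma 1 to the rules that return the $k$th most probable state, for $k\le1/\delta$. The probability that $\mathbf X$ is heavy and has more than $L$ thin nodes is then at most $\delta^2/2$. With Lemma 5, this gives

$$P(\mathbf X\text{ is heavy and not defensible})\le\delta^2.$$

If some heavy state is not defensible for $\mathbf t$, then the displayed event has probability at least $\delta$ given $\mathbf T=\mathbf t$. Such evidence therefore has total probability at most $\delta$. For all other evidence, Lemma 3 applies. ∎

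Part (ii) is a rigorous counterpart of the threshold observed by Rish, Brodie, and Ma, for a different algorithm and with the posterior in place of the joint probability. The distinction matters. At constant priors the joint probability of every state is exponentially small, while its posterior can be close to one.

**Corollary 7** *Fix $r,\theta,\eta$, and consider networks with output noise that satisfy (A1)–(A3).*

*(i) If any rule is asymptotically error-free on a sequence of networks with $n\to\infty$, then so is a polynomial-time rule.*

*(ii) A randomized algorithm, polynomial in $N$ and $1/\delta$, estimates $Err_{MPE}$ within $2\delta$ with probability at least $0.9$.*

*(iii) In time polynomial in $N$ and $1/\delta$, one can compute a distribution whose expected total variation distance from the posterior is at most*

$$\delta+\frac{H(\mathbf X\mid\mathbf T)}{\ln(1/\delta)},$$

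*where $H(\mathbf X\mid\mathbf T)$ is the conditional entropy in nats.*

**Proof.** For (i), take $\delta=1/n$. For (ii), measure the error of *debate-mpe* on $O(1/\delta^2)$ simulated cases.

For (iii), normalize $P(\mathbf x,\mathbf t)$ over the list, returning any distribution if the list has zero mass. The expected distance is at most the probability that $\mathbf X$ is unlisted. By Theorem 6(ii), this is at most $\delta+P(\mathbf X\text{ is not heavy})$. Now apply Markov's inequality to $-\ln P(\mathbf X\mid\mathbf T)$. ∎

By (iii), any fixed accuracy is reached in time $N^{O(1)}e^{O(H(\mathbf X\mid\mathbf T))}$. The induced width does not appear.

Output noise was used only in Lemma 1. For link noise we obtain the following.

**Theorem 8** *Fix $r,\theta,\eta$, and take any network (1) that satisfies (A1)–(A3). Let $\beta$ be the probability that some working node with $p_i\ge p_0$ lies on fewer than $K$ fault-free probes. Then debate-mpe runs in time polynomial in $N$ and $1/\delta$, and*

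$$P(\hat{\mathbf x}\ne\mathbf X)\le Err_{MPE}+\beta+\delta.$$

**Proof.** Outside an event of probability $\beta$, there are no thin nodes. Apply Lemmas 3 and 5 with (7). ∎

This covers the noisy-AND model with fixed leak $l<1$ and link probability $0<q<1$, taking $\eta=(1-l)(1-q)q^{r-1}$. Without noise, unit propagation is correct exactly when every working node lies on a fault-free probe. So if the probes include $K$ copies of a set on which noise-free unit propagation errs with probability $\beta_0$, then $\beta\le\beta_0$. In particular, $K$ direct tests per node give $\beta=0$, however the other probes are placed.

## Discussion and conclusions

Under (A1)–(A3) and output noise, polynomial time suffices to match the accuracy of MPE diagnosis within any inverse-polynomial margin, on every topology. No such probe set permits error-free diagnosis while making it intractable.

The result has limits. The degree of the polynomial is far too large for practice, and we prove nothing new about the mini-bucket algorithms themselves. The error criterion concerns the whole state, so it gives no information about per-node accuracy when the MPE is almost always wrong. With link noise we need the term $\beta$, because Lemma 1 fails there: repeated probes can count the faults on a path.

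Some form of (A1) and (A2) appears necessary. Put a probe on every pair of nodes, with $a_j=1$, $b_j=1/2$, and $p_i=1-n^{-0.6}$. This violates only (A2), and it is the planted clique problem with about $n^{0.4}$ clique vertices, which is conjectured to be hard. For long probes and rare faults, Coja-Oghlan et al. (2022) give evidence of a computational gap even without noise. We do not know whether (A3) is needed for output noise.

The closest earlier work is on noisy group testing. For constant priors and output noise, Hintze et al. (2024) determine the asymptotically optimal number of tests. They attain it efficiently with a design of their own, made of random groups of constant size and logarithmically many direct tests per node. Chen and Scarlett (2024) and Coja-Oghlan et al. (2024) treat sparse faults on random and spatially coupled designs. A rough estimate followed by local repair also succeeds in other random models, such as community detection (Abbe 2018) and noisy parity fitting (Soltanalian 2026). For Bayesian networks, known tractable cases include few positive findings (Heckerman 1989) and explanations of large joint probability (Bodlaender, van den Eijkhof, & van der Gaag 2002). We know of no earlier efficient decoder that matches the optimal error under two-sided noise on every design of bounded test size.

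Several ingredients of the proof have precedents. Lemma 1 adapts the disguised-item and genie arguments of Aldridge (2019) and Hintze et al. (2024). Deciding a question by refereeing two opponents is the setting of Feige and Kilian (1997). Exploring only where two configurations differ is the idea of disagreement percolation (van den Berg & Maes 1994), of the constraint-wise coupling of Wang and Yin (2024), and of the sampling framework of Galanis and Štefankovič (2026). The procedure *cover* follows the greedy sunflower argument of Erdős and Rado (1960).

Natural next questions are whether the same accuracy can be reached in nearly linear time, and whether the estimate in Corollary 7(ii) can guide a provably good selection of probes.
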